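# Fitted Q-Evaluation with Inexact Occupancy Weights: Sharp Dependence on Ratio Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting the regressions of fitted Q-evaluation (FQE) by the target policy's occupancy ratio removes the need for Bellman completeness, but the ratio must be estimated. We determine what an inexact ratio costs. For effective horizon $H$ and relative ratio error $\varepsilon$, the guarantee of van der Laan and Kallus contains a term of order $H\varepsilon$, or $(H\varepsilon)^{1/(1-\alpha)}$ under an interpolation condition with exponent $\alpha$. We show that the same algorithm achieves $\sqrt H\varepsilon$ and $(H^{1-\alpha/2}\varepsilon)^{1/(1-\alpha)}$. No estimator does better, even with a sample size exponential in $H$. The first bound needs neither coverage nor norm comparability, holds in Hellinger distance, and has no additive term for relative errors below $H^{-1/2}$. Consequently, the ratio need not be estimated consistently. Under joint realizability, a selection procedure pays only $\sqrt{H\log N/n}$ for the ratio class, where $N$ is a covering number at one scale independent of $n$. This replaces a nonparametric rate by a parametric one, and it too is matched by a lower bound.

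## 1 Introduction

FQE evaluates a policy from offline transitions by solving a sequence of regressions. Its convergence is usually derived from Bellman completeness, and some such additional structure is necessary: realizability and coverage alone do not permit sample-efficient evaluation (Foster et al., 2022).

Van der Laan and Kallus (2025), henceforth VK, showed that knowledge of the occupancy ratio can supply this structure. With the exact ratio as regression weight, the projected Bellman operator is a contraction. Their main theorem extends this to an estimated ratio by comparing each update with its exactly weighted counterpart. The discrepancies add up over the horizon, so for a general bounded class the guarantee is informative only when the ratio error is well below $1/H$. Their end-to-end guarantee also inherits the rate at which the ratio can be learned, which is slow for a rich ratio class.

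Both restrictions can be relaxed. A weight error perturbs a regression only through the regression residual. A large residual also means that the projection has shortened the current error. Setting these effects against each other makes weight errors accumulate in squares, and lets the contraction absorb the small ones entirely.

1. **Sharper guarantees for occupancy-weighted FQE.** Without changing the algorithm, we reduce the horizon factor on the weight and approximation errors from $H$ to $\sqrt H$, under fewer conditions (Theorem 1). Under VK's interpolation condition, we also improve their higher-order term (Theorem 2).
2. **End-to-end estimation at a fixed resolution.** Given a class containing the ratio, we attain the known-ratio guarantee up to an additive term of order $n^{-1/2}$. This holds for every log-ratio class that is compact in the supremum norm (Theorem 3 and Corollary 2).
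3. **Matching lower bounds.** The weight-error terms under realizability, the ratio-class term, and the tolerance $H^{-1/2}$ cannot be improved by any estimator, in the ranges given in Theorems 4 and 5.

### 1.1 Related Work

**Occupancy-weighted fitted iteration.** The algorithm and the setting are those of VK, whose bound is recalled in Section 1.3. Van der Laan and Kallus (2026) develop the ratio estimator FORE. Their accompanying FQE analysis also amplifies the ratio error by a factor of order $H$.

**Projected Bellman geometry.** For linear classes and exact weights, the approximation factor $\sqrt H$ is classical (Tsitsiklis and Van Roy, 1999). Kolter (2011) chooses sampling weights that stabilize linear temporal-difference learning. Ollivier (2018) and Liu and Olshevsky (2021) exploit the Dirichlet form contained in the on-policy temporal-difference operator. We use that extra curvature to absorb a change of measure. That approximate weights cost only a second-order amount in a single weighted mean goes back to Tukey (1948).

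**Minimax estimation and tournaments.** Uehara et al. (2021) obtain fast rates for the $Q$-function under completeness. Huang and Jiang (2022) obtain the rate $n^{-1/4}$ under realizability of a dual solution. Pairwise comparison of value functions appears in Xie and Jiang (2021). Van der Laan, Syrgkanis and Kallus (2026) use importance-weighted Bellman tournaments with a Hellinger measure of weight error, and both devices reappear here. Our tournament selects a separate weight for each pair from a coarse list.

**Lower bounds.** We adapt the hidden-state method of Foster et al. (2022) and Jia et al. (2024) to data that are nearly on-policy. Asking what can be guaranteed from the error of a nuisance estimate alone follows Balakrishnan, Kennedy and Wasserman (2023).

### 1.2 Preliminaries

Consider an MDP with a general state space, finitely many actions, discount $\gamma$, and target policy $\pi$. A transition is $(X,R,S')$, where $X=(S,A)$ has the offline law $\nu$. As in VK, $R$ and $S'$ may be dependent given $X$. Write $(\pi f)(s)=\sum_a\pi(a\mid s)f(s,a)$ and

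$$Y_f=R+\gamma(\pi f)(S'),\qquad \mathcal Tf=\mathbb E[Y_f\mid X],\qquad Df=f(X)-\gamma(\pi f)(S').$$

The target is the fixed point $Q^\pi$ of $\mathcal T$. Let $P_\pi$ be the state-action kernel of $\pi$ and $\nu^S$ the state marginal of $\nu$. For $\beta\in(\gamma^2,1)$, the occupancy distribution solves

$$d=(1-\beta)\,\nu^S\otimes\pi+\beta\,dP_\pi .$$

When $d\ll\nu$, its density $w$ is the occupancy ratio. Set

$$\bar\gamma=\gamma/\sqrt\beta,\qquad H=1/(1-\bar\gamma^2).$$

Thus $H\le 1/(1-\bar\gamma)\le 2H$, and $H=1/(1-\gamma)$ for the default choice $\beta=\gamma$.

Norms and inner products without a subscript are those of $L^2(d)$. A subscript $\mu$ indicates another measure for $X$. Both extend to functions of a transition through the conditional law of $(R,S')$. Jensen's inequality and $\beta\,dP_\pi\le d$ give

$$\gamma\|P_\pi f\|\le\gamma\|(\pi f)(S')\|\le\bar\gamma\|f\|.\tag{1}$$

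Our upper bounds use the definition of $d$ only through (1), so they hold for any restart distribution. We write $\mathbb P_n$ for an empirical mean and $\lesssim$ for inequality up to a universal constant. Empirical minimizers are assumed to exist and suprema to be measurable.

### 1.3 Weighted FQE and the Existing Guarantee

Given a class $\mathcal F$, a weight $\widehat w$, and $\widehat Q^{(0)}\in\mathcal F$, occupancy-weighted FQE iterates

$$\widehat Q^{(k+1)}\in\arg\min_{f\in\mathcal F}\ \mathbb P_n\big[\widehat w\,(Y_{\widehat Q^{(k)}}-f)^2\big].\tag{2}$$

Let $\Pi$ be the $L^2(d)$ projection onto $\mathcal F$, and define

$$\varepsilon_{\rm app}=\|Q^\pi-\Pi Q^\pi\|,\qquad \varepsilon_{\rm Bell}=\sup_{Q\in\mathcal F}\|\mathcal TQ-\Pi\mathcal TQ\|,\qquad \varepsilon_q=\|\widehat w/w-1\|_{L^q(d)}.$$

We set $\varepsilon_q=\infty$ unless $\widehat w\nu\ll d\ll\nu$.

Theorem 1 of VK assumes a bounded ratio and Conditions C1–C5 below, which involve constants $\lambda$, $C_\infty$ and $\alpha$. Put $\Lambda=C_\infty\varepsilon_2/\lambda$, and let $\zeta$ be the regression rate (3). Apart from a geometrically decaying term, their bound has order

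$$H\varepsilon_{\rm app}+\frac{H\zeta}{\sqrt\lambda}+\min\Big\{H\Lambda\varepsilon_{\rm Bell}^\alpha,\ (H\Lambda)^{1/(1-\alpha)}+H\Lambda(H\varepsilon_{\rm app})^\alpha\Big\}.\tag{VK}$$

We have made the horizon dependence explicit here. Their stated constant depends on $\gamma$ and $\beta$, and absorbs a factor $H^{\alpha/(1-\alpha)}$ that arises from Young's inequality in their proof.

## 2 Fitted Q-Evaluation with Inexact Weights

### 2.1 Population Geometry under Weight Error

The Hellinger distance between finite measures with densities $m,\tilde m$ is given by $\mathsf{Hel}^2=\int(\sqrt m-\sqrt{\tilde m})^2$. For a bounded weight $v\ge0$ and $\theta\in[0,1)$, define the *excess weight error*

$$\rho_\theta(v)=\min\Big\{\mathsf{Hel}\big(v\nu,\,(1+\eta)d\big):\ \sup_x|\eta(x)|\le\theta/\sqrt H\Big\}.$$

The minimum is attained by clipping the density of $v\nu$. It counts only the part of the relative error beyond $\theta/\sqrt H$, and it is finite even when $d$ is not covered by $\nu$.

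**C1. Boundedness.** Rewards and all functions in $\mathcal F$ take values in $[-M,M]$.

**Lemma 1 (One-step inequality).** *Assume C1. For all $Q,G,f\in\mathcal F$,*

$$\begin{aligned}\|G-Q^\pi\|^2\le{}&\bar\gamma^2\|Q-Q^\pi\|^2+\Big(\|f-Q^\pi\|+\frac{\theta}{\sqrt H}\|G-f\|+7M\rho_\theta(v)\Big)^2\\&+2\langle G-f,\,G-\mathcal TQ\rangle_{v\nu}.\end{aligned}$$

When $G$ is the $v$-weighted projection of $\mathcal TQ$ onto a convex class, the last term is nonpositive. The weight error then enters only through a square, which is to be compared with the contraction gap $1-\bar\gamma^2=1/H$.

### 2.2 Choosing Weights from a Ratio Class

By Lemma 1, a weight with relative error at most $1/(2\sqrt H)$ is as good as the true ratio, up to constants. A coarse net of a well-specified ratio class contains such a weight. The following procedure benefits from it without having to identify it. It uses three independent samples of size $n$ and the critical radius $\delta_n$ of Section 3.1.

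**Algorithm 1 (Tournament with pairwise weights).** The input is $\mathcal F$ and a list of weights $v_1,\dots,v_N$.

1. On the first sample, form $\mathsf Q=\frac1{2n}\sum_i(\delta_{X_i}+\delta_{S_i'}\otimes\pi)$. Let $\mathcal C\subseteq\mathcal F$ be a minimal $M\delta_n$-net of $\mathcal F$ in $L^2(\mathsf Q)$.
2. On the second sample, for each $h\in\mathcal C-\mathcal C$, choose $v_h$ from the list to maximize
$$\mathbb P_n\Big[v\Big\{h\,Dh-\frac{(Dh)^2+h^2/H}{64}\Big\}\Big].$$
3. On the third sample, return a minimizer $\widehat Q\in\mathcal C$ of
$$\Gamma(f)=\max_{h\in f-\mathcal C}\ \mathbb P_n\Big[v_h\Big\{h\,(f-Y_f)-\frac{h^2}{256H}\Big\}\Big].$$

Step 2 finds a weight under which the difference $h$ is visible in the Bellman residual. It does not use rewards, so the size of the list never multiplies the reward noise.

## 3 Theoretical Guarantees

### 3.1 Main Finite-Sample Guarantee

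**C2. Convexity.** The class $\mathcal F$ is convex and closed in $L^2(d)$.

**C3. Sampling.** The $n$ transitions are i.i.d. The weight $\widehat w$ is independent of them and takes values in $[0,\kappa]$, where $\kappa\ge1$.

Let $\mathcal N(t)$ be the largest size of a minimal $t$-net of $\mathcal F/M$ in $L^2(\mathsf Q)$, over finitely supported laws $\mathsf Q$. Let $\delta_n\ge\sqrt{\log(en)/n}$ satisfy $\int_0^{\delta_n}\sqrt{\log\mathcal N(t)}\,dt\le\sqrt n\,\delta_n^2$. This is VK's critical radius for the normalized class. For $\tau\in(0,1)$ and a sufficiently large universal constant $C_0$, set

$$\zeta=C_0M\sqrt\kappa\,\Big(\delta_n+\sqrt{\log(e/\tau)/n}\Big).\tag{3}$$

**Theorem 1 (Finite-sample bound with inexact weights).** *Assume C1–C3. With probability at least $1-\tau$, the iterates (2) satisfy, for all $K\ge0$ and $\theta\in[0,1)$,*

$$\|\widehat Q^{(K)}-Q^\pi\|\le\gamma_\theta^K\|\widehat Q^{(0)}-Q^\pi\|+\frac{\sqrt H\,\varepsilon_{\rm app}+5H\zeta+8M\sqrt H\,\rho_\theta(\widehat w)}{1-\theta},$$

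*where $\gamma_\theta=\bar\gamma\,\{\bar\gamma^2+(1-\theta)/(2H)\}^{-1/2}<1$.*

There is no bound on $w$, no lower bound on $\widehat w$, and no factor $1/\lambda$. The modulus $\gamma_0\le\sqrt{\bar\gamma}$ is at most VK's modulus $(1+\bar\gamma)/2$.

**Corollary 1 (Weight-error term).** *The term $8M\sqrt H\rho_\theta(\widehat w)/(1-\theta)$ is*

- *at most $8M\sqrt H\,\mathsf{Hel}(\widehat w\nu,d)\le8M\sqrt H\,\varepsilon_2$ for $\theta=0$;*
- *at most $8M(2\sqrt H\,\varepsilon_q)^{q/2}$ for $\theta=1/2$ and every $q\in[2,\infty)$;*
- *zero for $\theta=\sqrt H\,\varepsilon_\infty$, provided $\varepsilon_\infty<H^{-1/2}$.*

Squared Hellinger distance is at most the generalized KL divergence, so the guarantee for FORE can be inserted directly. For uniform errors, VK's appendix gives stability when $\varepsilon_\infty<1/(2H-1)$. At $\beta=\gamma=0.98$, that tolerance is 1%, while ours is 14%.

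We next add VK's two remaining conditions.

**C4. Norm comparability.** For some $\lambda>0$, $\|f-f'\|_{\widehat w\nu}^2\ge\lambda\|f-f'\|^2$ for all $f,f'\in\mathcal F$.

**C5. Interpolation.** For some $\alpha\in[0,1]$ and $C_\infty<\infty$, every residual $b=\mathcal TQ-\Pi\mathcal TQ$ with $Q\in\mathcal F$ satisfies $\|b\|_\infty\le C_\infty\|b\|^\alpha$.

**Theorem 2 (Refinement under interpolation).** *Assume C1–C5 with $\alpha<1$, and suppose $\Lambda=C_\infty\varepsilon_2/\lambda$ is finite. With probability at least $1-\tau$, for all $K\ge0$,*

$$\begin{aligned}\|\widehat Q^{(K)}-Q^\pi\|\le{}&\bar\gamma^{K/2}\|\widehat Q^{(0)}-Q^\pi\|+5\sqrt H\,\varepsilon_{\rm app}+\frac{8H\zeta}{\sqrt\lambda}\\&+\min\Big\{4H\Lambda\varepsilon_{\rm Bell}^\alpha,\ 2\big((2H)^{1-\alpha/2}\Lambda\big)^{1/(1-\alpha)}\Big\}.\end{aligned}$$

*If $\alpha=1$ and $\Lambda\le(2H)^{-1/2}$, the bound holds without the last term.*

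Compared with (VK), the approximation factor and the higher-order term are smaller, and the cross term is gone. The statistical term and the completeness branch have the same order as before.

### 3.2 End-to-End Guarantee

Let $\varepsilon_{\rm res}=\inf_{f\in\mathcal F}\|f-\mathcal Tf\|_\nu$. It vanishes when $Q^\pi\in\mathcal F$. By (1), it is at most $2\varepsilon_{\rm app}/\sqrt{\underline\kappa}$ when $w\ge\underline\kappa>0$, as VK assume in their end-to-end result.

**Theorem 3 (Guarantee for a list of weights).** *Assume C1 and i.i.d. transitions. Suppose $w,v_1,\dots,v_N$ take values in $[0,\kappa]$. With probability at least $1-3\tau$, the output of Algorithm 1 satisfies*

$$\|\widehat Q-Q^\pi\|\lesssim H\sqrt\kappa\,\varepsilon_{\rm res}+H\zeta+M\sqrt H\,\Big\{\min_j\rho_{1/2}(v_j)+\sqrt{\frac{\kappa\log N}{n}}\Big\}.$$

**Corollary 2 (Joint realizability).** *In Theorem 3, suppose $Q^\pi\in\mathcal F$ and $w\in\mathcal W$, a class with values in $(0,\kappa]$. Choose $v_1,\dots,v_N\in\mathcal W$ whose logarithms form a supremum-norm net of $\log\mathcal W$ with radius $1/(3\sqrt H)$. Then, with probability at least $1-3\tau$,*

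$$\|\widehat Q-Q^\pi\|\lesssim H\zeta+M\sqrt{H\kappa\log N/n}.$$

The first term is the known-ratio guarantee, and $N$ does not depend on $n$. VK assume a log-ratio class that is compact in the supremum norm. Hence $N$ is finite in their setting, with the normalizing constant treated as one more bounded parameter.

For example, let $\log\mathcal W$ be a Hölder ball of smoothness $s$ in dimension $p$. Then $\log N=O(H^{p/(2s)})$, and the ratio class contributes $O(n^{-1/2})$ for every $s>0$. For a uniform design, its contribution to VK's end-to-end bound is at best $n^{-s/\{(2s+p)(1-\alpha)\}}$. That is polynomially slower whenever $\alpha<p/(2s+p)$.

### 3.3 Lower Bounds

A *family* is a finite set of single-action MDPs that share a countable state space, an offline law $\nu$, a deterministic weight $\widehat w$, and a class $\mathcal F=\{th:|t|\le1\}$. Every member must satisfy C1, C2 and $Q^\pi\in\mathcal F$. The family is *$n$-hard at level $x$* if every estimator based on $n$ i.i.d. transitions has $\|\widehat Q-Q^\pi\|\ge x$ with probability at least $1/6$ on some member. The estimator may know the family and may take values outside $\mathcal F$.

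**Theorem 4 (Optimality of the weight terms).** *For each $q\in[2,\infty)$ there are $c_q,H_q>0$ with the following property. Let $M>0$, $\beta\in[\gamma,1)$ and $H\ge H_q$, with $q=2$ in parts (b) and (c). Each family below has $\widehat w\equiv1$ and $3/4\le w\le5/4$, so C4 holds with $\lambda=4/5$.*

*(a) Let $0<\varepsilon\le H^{-1/2}$ and $n\le e^{c_qH}(\sqrt H\varepsilon)^{-q}$. Some family with $\varepsilon_q\le\varepsilon$ is $n$-hard at level $c_qM(\sqrt H\varepsilon)^{q/2}$.*

*(b) Let $\varepsilon,n$ be as in (a), and let $\alpha\in[0,1)$ and $C_\infty>0$. Some family satisfying C5 and $\varepsilon_2\le\varepsilon$ is $n$-hard at level*

$$c_2\min\Big\{M\sqrt H\,\varepsilon,\ \big(c_2H^{1-\alpha/2}C_\infty\varepsilon\big)^{1/(1-\alpha)}\Big\}.$$

*(c) Let $n\ge1$ and $5\le\log N\le e^{c_2H}$. Some family with at most $N$ distinct occupancy ratios is $n$-hard at level $c_2M\min\{1,\sqrt{H\log N/n}\}$.*

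Part (a) matches Corollary 1. Part (b) matches the smaller of the realizability terms in Theorems 1 and 2, and part (c) matches Theorem 3.

For these classes, $\delta_n\asymp\sqrt{\log(en)/n}$. Thus the weight term in (a) dominates the statistical term, and weighted FQE is minimax optimal up to constants depending on $q$, whenever

$$H^2\log(en)\le n(\sqrt H\varepsilon)^q\le e^{c_qH}.$$

The tolerance in Corollary 1 is sharp as well, including its constant.

**Theorem 5 (Sharpness of the tolerance).** *Fix $M>0$, $\gamma\in(0,1)$, $\beta\in(\gamma^2,1)$ and $\epsilon\in(H^{-1/2},1)$. There are $r>2$, $c>0$ and $\kappa<\infty$ such that, for every $n$, some family with $w,\widehat w\le\kappa$ and $\varepsilon_\infty\le\epsilon$ is $n$-hard at level $cn^{-1/r}$.*

For $\epsilon<H^{-1/2}$, in contrast, Theorem 1 gives the rate $\sqrt{\log(en)/n}$ on every such family.

## 4 Discussion

Occupancy weights serve to keep the iteration stable, and this requires relative accuracy of only $H^{-1/2}$. Beyond that tolerance, ordinary weighted FQE already degrades at the best possible rate in the range covered by Theorem 4.

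Three questions are left open. We do not claim that the statistical term $H\zeta$ or the completeness branch is optimal. Theorem 4(a)–(b) does not cover sample sizes beyond the stated exponential range. Finally, Algorithm 1 enumerates nets and has a larger misspecification term than Theorem 1. It would be useful to obtain its dependence on the ratio class from a procedure as simple as FORE followed by FQE.

**Appendix roadmap.** Appendix A contains a change-of-measure bound and a concentration bound. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## A Technical Lemmas

**Lemma S1 (Change of measure).** *Let $\mu=v\nu$ and $\rho=\rho_\theta(v)$. Bounded functions $\phi,\psi$ of a transition satisfy*

$$\|\phi\|_\mu\le\sqrt2\,\|\phi\|+\rho\|\phi\|_\infty,\tag{S1}$$

$$|\langle\phi,\psi\rangle_\mu-\langle\phi,\psi\rangle|\le\Big(\frac{\theta\|\phi\|}{\sqrt H}+3\rho\|\phi\|_\infty\Big)\|\psi\|+\rho^2\|\phi\|_\infty\|\psi\|_\infty.\tag{S2}$$

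*Proof.* Let $\tilde\mu=(1+\eta)d\le2d$ attain the minimum defining $\rho$. Let $m,\tilde m$ be the densities of $\mu,\tilde\mu$, and put $t=\sqrt{\tilde m}-\sqrt m$, so that $\int t^2=\rho^2$. The triangle inequality applied to $\phi\sqrt m=\phi\sqrt{\tilde m}-\phi t$ gives (S1).

Since $\tilde m-m=2t\sqrt{\tilde m}-t^2$, Cauchy–Schwarz gives

$$|\langle\phi,\psi\rangle_\mu-\langle\phi,\psi\rangle_{\tilde\mu}|\le2\sqrt2\,\rho\|\phi\|_\infty\|\psi\|+\rho^2\|\phi\|_\infty\|\psi\|_\infty.$$

Adding $|\langle\eta\phi,\psi\rangle|\le\theta\|\phi\|\|\psi\|/\sqrt H$ gives (S2). ∎

The next lemma is a standard localization bound. A version of its first part appears in VK.

**Lemma S2 (Uniform concentration).** *Assume C1 and C3, and let $\mu=\widehat w\nu$. With probability at least $1-\tau$, for all $Q,G,f\in\mathcal F$,*

$$\big|\mathbb P_n[\widehat w(G-f)(G-Y_Q)]-\langle G-f,G-\mathcal TQ\rangle_\mu\big|\le\zeta\|G-f\|_\mu+\zeta^2,\tag{S3}$$

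$$\|D(G-f)\|_\nu^2\le2\,\mathbb P_n\big[\{D(G-f)\}^2\big]+\zeta^2/\kappa.\tag{S4}$$

*Proof.* Condition on $\widehat w$. Let $\mathcal U$ consist of all multiples, by numbers in $[-1,1]$, of

$$\frac{\widehat w(G-f)(G-Y_Q)}{6\kappa M^2}\qquad\text{and}\qquad\frac{\{D(G-f)\}^2}{16M^2}.$$

These functions are bounded by one. They are Lipschitz, with a universal constant, in the values of at most three members of $\mathcal F/M$ at $X$ and of their $\pi$-averages at $S'$. By Jensen's inequality, the uniform covering number of $\mathcal U$ at radius $t\le1$ is at most $\mathcal N_{\mathcal U}(t)=(C/t)\mathcal N(t/C)^3$. Because $\mathcal N$ is nonincreasing,

$$J(r):=\int_0^r\sqrt{1+\log\mathcal N_{\mathcal U}(t)}\,dt\lesssim\sqrt n\,\delta_nr\qquad(\delta_n\le r<1).$$

Let $Z=\sup\{|(\mathbb P_n-\mathbb E)u|:u\in\mathcal U,\ \|u\|_\nu\le r\}$. For a class with unit envelope, Theorem 2.1 of van der Vaart and Wellner (2011) states that

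$$\mathbb EZ\lesssim \frac{J(r)}{\sqrt n}\Big\{1+\frac{J(r)}{r^2\sqrt n}\Big\}.$$

Hence $\mathbb EZ\lesssim\delta_nr$. Bousquet's (2002) inequality gives $Z\le2\mathbb EZ+r\sqrt{2x/n}+Cx/n$ with probability at least $1-e^{-x}$.

Take $x=\log(e/\tau)$ and $r=\zeta/(9M\sqrt\kappa)$. If $r<1$ and $C_0$ is large enough, then $Z\le r^2$ on this event. Rescaling each $u$ whose norm exceeds $r$ yields

$$|(\mathbb P_n-\mathbb E)u|\le r\|u\|_\nu+2r^2\qquad(u\in\mathcal U).$$

This inequality is trivial if $r\ge1$. For the first type of function, $\|u\|_\nu\le\|G-f\|_\mu/(2M\sqrt\kappa)$, which gives (S3). For the second, $\|u\|_\nu^2\le\mathbb Eu$, so $\mathbb Eu\le2\mathbb P_nu+5r^2$, which gives (S4). ∎

## B Proofs of Main Results

### B.1 Guarantees for Weighted FQE

**Proof of Lemma 1.** Put $b=G-\mathcal TQ$, $h=G-f$ and $\rho=\rho_\theta(v)$. Then $|b|\le3M$ and $|h|\le2M$. Expanding the square,

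$$\|G-Q^\pi\|^2=\|\mathcal TQ-Q^\pi\|^2+2\langle G-Q^\pi,b\rangle-\|b\|^2.$$

By (1), the first term is at most $\bar\gamma^2\|Q-Q^\pi\|^2$. Writing $G-Q^\pi=h+(f-Q^\pi)$ and using (S2),

$$\langle G-Q^\pi,b\rangle\le\langle h,b\rangle_{v\nu}+B\|b\|+6M^2\rho^2,\qquad B=\|f-Q^\pi\|+\frac{\theta\|h\|}{\sqrt H}+6M\rho.$$

Finally, $2B\|b\|-\|b\|^2\le B^2$ and $B^2+12M^2\rho^2\le(B+M\rho)^2$. ∎

For Theorems 1 and 2, work on the event of Lemma S2. Fix $k$ and write

$$Q=\widehat Q^{(k)},\qquad G=\widehat Q^{(k+1)},\qquad y=\|Q-Q^\pi\|,\qquad x=\|G-Q^\pi\|.$$

First-order optimality in (2) gives $\mathbb P_n[\widehat w(G-f)(G-Y_Q)]\le0$ for every $f\in\mathcal F$. By (S3),

$$\langle G-f,G-\mathcal TQ\rangle_\mu\le\zeta\|G-f\|_\mu+\zeta^2.\tag{S5}$$

**Proof of Theorem 1.** Let $\rho=\rho_\theta(\widehat w)$ and take $f=\Pi Q^\pi$. Nonexpansiveness of $\Pi$ gives $\|G-f\|\le x$. By (S1), twice the right side of (S5) is at most $3\zeta x+2M^2\rho^2+4\zeta^2$. With $B=\varepsilon_{\rm app}+8M\rho$, Lemma 1 therefore gives

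$$x^2\le\bar\gamma^2y^2+\big(\theta x/\sqrt H+B\big)^2+3\zeta x+4\zeta^2.$$

By convexity, the squared bracket is at most $\theta x^2/H+B^2/(1-\theta)$. Put $\omega=(1-\theta)/H\le1$. Since $1-\theta/H=\bar\gamma^2+\omega$, we obtain

$$\bar\gamma^2x^2+\Phi(x)\le\bar\gamma^2y^2,\qquad\Phi(x)=\omega x^2-3\zeta x-4\zeta^2-\frac{B^2}{1-\theta}.$$

The positive root $x_*$ of $\Phi$ satisfies

$$\frac{3\zeta}\omega\le x_*\le\frac{3\zeta}\omega+\frac{2\zeta}{\sqrt\omega}+\frac{\sqrt HB}{1-\theta}\le\frac{5H\zeta+\sqrt HB}{1-\theta}.$$

For $x\ge x_*$,

$$\Phi(x)=(x-x_*)\{\omega(x+x_*)-3\zeta\}\ge\tfrac\omega2(x^2-x_*^2).$$

Hence, in all cases, $(x^2-x_*^2)_+\le\gamma_\theta^2(y^2-x_*^2)_+$. Iterating and taking square roots bounds the error after $K$ steps by $x_*+\gamma_\theta^K\|\widehat Q^{(0)}-Q^\pi\|$. ∎

**Proof of Corollary 1.** The first claim follows from $|\sqrt t-1|\le|t-1|$, and the third from the definition of $\rho_\theta$. For the second, let $e=\widehat w/w-1$ and take $\eta=e\,\mathbf 1\{|e|\le1/(2\sqrt H)\}$. Then

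$$\rho_{1/2}(\widehat w)^2\le\mathbb E_d\big[e^2\,\mathbf 1\{|e|>1/(2\sqrt H)\}\big]\le(2\sqrt H)^{q-2}\varepsilon_q^q.\qquad∎$$

**Proof of Theorem 2.** Let $G_0=\Pi\mathcal TQ$, $b=\mathcal TQ-G_0$, $t=\|b\|$ and $\Delta=G-G_0$. The projection satisfies $\langle f-G_0,b\rangle\le0$ for all $f\in\mathcal F$. Taking $f=G$ and using C5 and then C4,

$$\langle\Delta,b\rangle_\mu\le\langle(\widehat w/w-1)\Delta,b\rangle\le\varepsilon_2C_\infty t^\alpha\|\Delta\|\le\sqrt\lambda\,\Lambda t^\alpha\|\Delta\|_\mu.$$

Now (S5) with $f=G_0$ gives $\|\Delta\|_\mu^2\le(\sqrt\lambda\Lambda t^\alpha+\zeta)\|\Delta\|_\mu+\zeta^2$. This yields VK's one-step bound in the form

$$\|\Delta\|\le\Lambda t^\alpha+2\zeta/\sqrt\lambda.$$

Put $\epsilon=(2H)^{-1/2}$. We use $t\le\varepsilon_{\rm Bell}$, and separately distinguish whether $t$ exceeds $(\Lambda/\epsilon)^{1/(1-\alpha)}$, to get

$$\Lambda t^\alpha\le\epsilon t+W,\qquad W=\min\big\{\Lambda\varepsilon_{\rm Bell}^\alpha,\ (\Lambda\epsilon^{-\alpha})^{1/(1-\alpha)}\big\}.$$

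If $\alpha=1$ and $\Lambda\le\epsilon$, this holds with $W=0$.

It remains to absorb $\epsilon t$. The projection inequality at $f=\Pi Q^\pi$ gives $\langle G_0-Q^\pi,b\rangle\ge-\varepsilon_{\rm app}t$. Expanding $\|\mathcal TQ-Q^\pi\|^2\le\bar\gamma^2y^2$ then gives

$$\|G_0-Q^\pi\|^2+(t-\varepsilon_{\rm app})^2\le\bar\gamma^2y^2+\varepsilon_{\rm app}^2.$$

Apply Cauchy–Schwarz to $\|G_0-Q^\pi\|+\epsilon(t-\varepsilon_{\rm app})$. Since $1+\epsilon^2\le3/2$ and $(1+\epsilon^2)\bar\gamma^2=\bar\gamma^2(3-\bar\gamma^2)/2\le\bar\gamma$, we obtain

$$x\le\sqrt{\bar\gamma y^2+\tfrac32\varepsilon_{\rm app}^2}+c,\qquad c=\epsilon\,\varepsilon_{\rm app}+2\zeta/\sqrt\lambda+W.$$

The square root is an increasing $\sqrt{\bar\gamma}$-Lipschitz function of $y$, with fixed point $y_*\le\sqrt{3H}\,\varepsilon_{\rm app}$. Thus $(x-y_*)_+\le\sqrt{\bar\gamma}\,(y-y_*)_++c$. Iterate, and use $1/(1-\sqrt{\bar\gamma})\le4H$ and $\sqrt3+2\sqrt2<5$. ∎

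### B.2 The End-to-End Guarantee

**Proof of Theorem 3.** Each step conditions on the earlier samples and fails with probability at most $\tau$. Let $v_*$ attain $\rho=\min_j\rho_{1/2}(v_j)$, and write $\mu_h=v_h\nu$.

*Step 1: The net.* The definition of $\delta_n$ gives $\log|\mathcal C|\le n\delta_n^2$. Every $f\in\mathcal F$ has some $f'\in\mathcal C$ with $\mathbb P_n[\{D(f-f')\}^2]\le4M^2\delta_n^2$. The Bellman residuals of $f$ and $f'$ differ by $\mathbb E[D(f-f')\mid X]$. By (S4), some $f_0\in\mathcal C$ therefore satisfies

$$b_0:=\sqrt\kappa\,\|f_0-\mathcal Tf_0\|_\nu\le\sqrt\kappa\,\varepsilon_{\rm res}+C\zeta.$$

By (1) and $d\le\kappa\nu$, we also have $\|f_0-Q^\pi\|\le2Hb_0$.

*Step 2: The selected weights.* Fix $h\in\mathcal C-\mathcal C$ and put

$$U_v=v\,h\,Dh,\qquad V_v=v\{(Dh)^2+h^2/H\}/64,\qquad\mathcal E=\|Dh\|^2+\|h\|^2/H.$$

By (1),

$$2\langle h,Dh\rangle=\|Dh\|^2+\|h\|^2-\gamma^2\|(\pi h)(S')\|^2\ge\mathcal E.$$

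Hence (S2) with $\theta=1/2$ gives

$$\mathbb EU_{v_*}\ge\mathcal E/4-6M\rho\|Dh\|-8M^2\rho^2\ge\mathcal E/8-CM^2\rho^2.$$

Also, (S1) gives $\mathbb EV_{v_*}\le\mathcal E/16+CM^2\rho^2$.

For every $v$ in the list, $|U_v-V_v|\lesssim\kappa M^2$ and $\mathbb E(U_v-V_v)^2\lesssim\kappa M^2\,\mathbb EV_v$. Bernstein's inequality and a union bound over $(v,h)$ give

$$|(\mathbb P_n-\mathbb E)(U_v-V_v)|\le\tfrac12\mathbb EV_v+C\xi^2,\qquad\xi^2=\zeta^2+\kappa M^2\log N/n.$$

Since $v_h$ maximizes $\mathbb P_n(U_v-V_v)$,

$$\mathbb EU_{v_h}-\tfrac12\mathbb EV_{v_h}\ge\mathbb EU_{v_*}-\tfrac32\mathbb EV_{v_*}-C\xi^2\ge\mathcal E/32-C(M^2\rho^2+\xi^2).$$

In particular,

$$\langle h,Dh\rangle_{\mu_h}\ge\frac{\|h\|_{\mu_h}^2+\|h\|^2}{128H}-C(M^2\rho^2+\xi^2).\tag{S6}$$

*Step 3: The tournament.* The weights $v_h$ are now fixed, so $\Gamma$ involves at most $|\mathcal C|^2$ empirical means. Each summand is bounded by $C\kappa M^2$ and has second moment at most $C\kappa M^2\|h\|_{\mu_h}^2$. By Bernstein's inequality, every mean is within $C(\zeta\|h\|_{\mu_h}+\zeta^2)$ of its expectation. Moreover, $|\langle h,f_0-\mathcal Tf_0\rangle_{\mu_h}|\le b_0\|h\|_{\mu_h}$. Therefore

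$$\Gamma(f_0)\le\max_{z\ge0}\Big\{(b_0+C\zeta)z-\frac{z^2}{256H}\Big\}+C\zeta^2\lesssim H(b_0+\zeta)^2.$$

Now take $h=\widehat Q-f_0$, so that $\widehat Q-Y_{\widehat Q}=Dh+f_0-Y_{f_0}$. With $z=\|h\|_{\mu_h}$, (S6) gives

$$\Gamma(\widehat Q)\ge\frac{\|h\|^2}{128H}+\frac{z^2}{256H}-(b_0+C\zeta)z-C(M^2\rho^2+\xi^2).$$

Minimize over $z$ and use $\Gamma(\widehat Q)\le\Gamma(f_0)$. This gives $\|h\|\lesssim H(b_0+\zeta)+\sqrt H(M\rho+\xi)$, and Step 1 completes the proof. ∎

**Proof of Corollary 2.** Some $v_j$ satisfies $|v_j/w-1|\le e^{1/(3\sqrt H)}-1\le1/(2\sqrt H)$. Thus $\rho_{1/2}(v_j)=0$. Also $\varepsilon_{\rm res}=0$. ∎

## C Proofs of the Lower Bounds

### C.1 A Hidden-Sign Construction

Each state will have an observed level and a hidden sign. The signs are balanced under $\nu$ and biased under $d$. The data will look like a chain under which $h=\gamma P_\pi h$ outside a rare set of levels, so they do not reveal whether $Q^\pi$ is $h$ or $-h$.

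A *design* consists of:

- a countable set of levels $z$, each with successors $z^u$ for $u=\pm1$;
- a function $h$ of the level, with values in $[0,M]$;
- numbers $a_z$, $\chi_z\ge0$ and $\epsilon_z$, with $\bar\epsilon=\sup_z|\epsilon_z|<1$;
- two laws $p,\nu_0$ on levels.

Let $\mathsf K$ move $z$ to $z^u$ with probability $\{1+u(a_z+\chi_z\epsilon_z)\}/2$. For $\sigma=\pm1$, set

$$g(z,\sigma)=h(z)-\gamma\sum_u\frac{1+u(a_z+\chi_z\sigma)}2\,h(z^u).$$

We require

$$|a_z|+\chi_z+\frac{|g(z,\sigma)|}M\le1,\qquad p=(1-\beta)\nu_0+\beta p\mathsf K,\qquad p(z)|\epsilon_z|\le\beta\,p\mathsf K(z).\tag{S7}$$

Define the exceptional and informative levels by

$$E=\{z:g(z,1)+g(z,-1)\ne0\},\qquad I=\{z:(\chi_z,\epsilon_z)\neq(0,0)\}.$$

Let $p_I=\Pr(z\in I)+\Pr(z^u\in I)$, where $z\sim\nu_0$ and $u$ has conditional mean $a_z$.

**Lemma S3 (Hard families).** *Suppose (S7) holds and $n\nu_0(E)\le1/8$. Let $k\ge\max\{1,8np_I\}$ be an integer. Then there is a family that is $n$-hard at level $\sqrt{1-\bar\epsilon}\,\|h\|_p$. Its states are pairs $(z,i)$, and its occupancy ratios are*

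$$w(z,i)=\frac{p(z)}{\nu_0(z)}(1+\epsilon_z\sigma_i),$$

*where $\sigma$ ranges over at most $e^{5k}$ sign vectors.*

*Proof. Step 1: The MDPs.* Let $i$ range over $n_0=8k^2$ indices, and let $\nu=\nu_0\otimes\mathrm{Unif}$. Put $e_z=p(z)\epsilon_z/\{\beta\,p\mathsf K(z)\}$, with $0/0=0$. Fix $s=\pm1$ and a vector $\sigma\in\{\pm1\}^{n_0}$ with zero sum. From $(z,i)$, draw signs $u,y$ and an index $i'$ with probability

$$\frac{1+u(a_z+\chi_z\sigma_i)+y\,s\,g(z,\sigma_i)/M}4\cdot\frac{1+e_{z^u}\sigma_{i'}}{n_0}.\tag{S8}$$

The reward is $My$ and the next state is $(z^u,i')$. By (S7), this is a probability law. The mean reward is $sg=s(h-\gamma P_\pi h)$, so $Q^\pi=sh$.

Consider the law $p(z)(1+\epsilon_z\sigma_i)/n_0$. Under it, $\sigma_i$ has conditional mean $\epsilon_z$, so its one-step image is $p\mathsf K(z)(1+e_z\sigma_i)/n_0$. By (S7) it solves the occupancy equation, and hence equals $d$.

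*Step 2: Few sign vectors suffice.* A uniformly random zero-sum vector shows a given pattern on $k$ given coordinates with probability at least $2^{-k}(1-2k/n_0)^k\ge\frac34\,2^{-k}$. Draw $T=\lfloor e^{5k}\rfloor$ such vectors independently. By Hoeffding's inequality, the probability that some pattern on some $k$ coordinates has frequency below $2^{-k}/2$ is at most

$$(2n_0)^k\exp(-T4^{-k}/8)<1.$$

Fix a list $\Sigma$ for which this does not occur. By summation, every pattern on $j\le k$ coordinates has frequency at least $2^{-j}/2$. The family consists of all $(s,\sigma)$ with $\sigma\in\Sigma$.

*Step 3: Testing.* Reveal $(z,i,u,y,i')$ for each transition. Define a reference law under which $z\sim\nu_0$, $u$ has mean $a_z$, and $y,i,i'$ are independent and uniform. Call an occurrence of $i$ informative if $z\in I$, and an occurrence of $i'$ informative if $z^u\in I$. Only informative occurrences contribute signs to (S8).

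Let $\mathcal G$ be the event that no sampled $z$ lies in $E$, that there are at most $k$ informative occurrences, and that their indices are distinct. By Markov's inequality and union bounds, its reference probability is at least

$$1-\tfrac18-\tfrac18-\tfrac{k^2}{2n_0}=\tfrac{11}{16}.$$

On $\mathcal G$, averaging the likelihood over independent uniform signs gives exactly the reference likelihood, for either $s$. The likelihood is nonnegative, so averaging over $\Sigma$ gives at least half of that. The mixtures for $s=1$ and $s=-1$ therefore share mass at least $11/32$. Every test of $s$ errs with probability at least $11/64>1/6$ on some member.

Finally, $d\ge(1-\bar\epsilon)\,p\otimes\mathrm{Unif}$ for every member. An estimate with error below $\sqrt{1-\bar\epsilon}\,\|h\|_p$ is closer to $sh$ than to $-sh$ in $L^2(p\otimes\mathrm{Unif})$, and so identifies $s$. ∎

### C.2 Proof of Theorem 4

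Put $\iota=(1-\gamma)/\gamma$. For $\beta\ge\gamma$ and $H\ge2$, we have $\beta\ge\gamma\ge1/2$ and $1/(2H)\le\iota\le2/H$.

Both designs below consist of an interval of integer levels and a separate absorbing level on which $h=0$. We take $\nu_0=p$, where $p$ is the stationary law of $\mathsf K$ giving mass $m$ to the interval. Write $\Delta_z=h(z+1)-h(z)$. At interior levels, for a drift $b_z$ to be specified, set $z^u=z+u$ and

$$\chi_z=\tfrac12,\qquad a_z=\frac{\Delta_{z-1}-\Delta_z+2\iota h(z)}{\Delta_{z-1}+\Delta_z},\qquad\epsilon_z=2(b_z-a_z).$$

Direct substitution shows that $\mathsf K$ has drift $b_z$ and

$$g(z,\sigma)=-\gamma\sigma(\Delta_{z-1}+\Delta_z)/4.\tag{S9}$$

Thus interior levels are not exceptional. Elsewhere, $a_z=\chi_z=\epsilon_z=0$ unless stated otherwise. If $|\epsilon_z|\le1/4$, the last two requirements of (S7) hold and $w=1+\epsilon_z\sigma_i\in[3/4,5/4]$.

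**Part (a).** Implicit constants in this part may depend on $q$. Let

$$\ell=20q,\qquad L=\lfloor(8\ell\iota)^{-1/2}\rfloor\asymp\sqrt H,\qquad J=L+L^2.$$

Take $H_q$ large enough that $L\ge\ell$. For $|j|\le J$, define

$$\ell_j=\ell+(L-|j|)_+,\qquad\omega_j=\ell_j^q\,e^{-(|j|-L)_+/\ell}.$$

Their sums $T=\sum_j\ell_j$ and $\Omega=\sum_j\omega_j$ satisfy $2\ell L^2\le T\le8\ell L^2\le1/\iota$ and $\Omega\asymp L^{q+1}$.

The levels are $-J,\dots,J+1$, and each endpoint moves to its neighbor. For an amplitude $B\in(0,M]$, set

$$h(-J)=B/2,\qquad\Delta_j=\frac{B\ell_j}{2T},\qquad b_z=\frac{\omega_z-\omega_{z-1}}{\omega_z+\omega_{z-1}}.$$

Then $B/2\le h\le B$ on the interval. The kernel $\mathsf K$ is the random walk with conductance $\omega_j$ on the edge $\{j,j+1\}$. Hence $p(z)=m(\omega_{z-1}+\omega_z)/(2\Omega)$, with missing conductances read as zero.

At interior levels, $|\ell_z-\ell_{z-1}|\le1$ and $|\log(\omega_z/\omega_{z-1})|\le q/(\ell_z-1)$. Together with $\iota T\le1$, this gives

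$$|a_z|\le\frac5{2\ell_z-1}\le\frac3{\ell_z},\qquad|b_z|\le\frac q{\ell_z},\qquad|\epsilon_z|\le\frac{5q}{\ell_z}\le\frac14.$$

At the endpoints, $|g|\le\iota B+B\ell/(2T)$. With (S9), we get $\|g\|_\infty\le BL/T\le B/L\le M/4$. Thus (S7) holds.

Since $\sum_j\omega_j\ell_j^{-q}\lesssim L$,

$$\varepsilon_q^q\lesssim\sum_zp(z)|\epsilon_z|^q\lesssim mL/\Omega\lesssim mH^{-q/2}.$$

Choose $m=c(\sqrt H\varepsilon)^q$, with $c\le1/8$ small enough that $\varepsilon_q\le\varepsilon$. Only the endpoints can be exceptional, so

$$\nu_0(E)\le m\omega_J/\Omega\le me^{-L^2/\ell}.$$

If $c_qH\le L^2/\ell$, the assumption on $n$ gives $n\nu_0(E)\le1/8$. Since $\|h\|_p\ge B\sqrt m/2$, Lemma S3 with $k=16n$ gives hardness at level $B\sqrt m/3$. Taking $B=M$ proves (a).

**Part (b).** Use the same design with $q=2$. It remains to verify C5. Let $\varsigma=\langle h,\gamma P_\pi h\rangle/\|h\|^2$, which lies in $[0,1]$ by (1) and $h\ge0$.

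For $|t|\le1$, we have $\mathcal T(th)=sh+(t-s)\gamma P_\pi h$. Its projection onto the span of $h$ is $\{s+(t-s)\varsigma\}h$, which belongs to $\mathcal F$. The projection residual is therefore $(t-s)b$, where

$$b=(1-\varsigma)h-g.$$

Since $h\ge B/2$ wherever it is nonzero, $1-\varsigma=\langle h,g\rangle/\|h\|^2\le2\|g\|_\infty/B$. Thus $\|b\|_\infty\le3B/L$.

Since $h$ depends only on the level, $\|b\|^2\ge\mathbb E_d\operatorname{Var}_d(g\mid z)$. The levels $|z|\le L/2$ have total mass $\gtrsim m$ and increments $\Delta_z\gtrsim B/L$. The conditional variance of the sign is $1-\epsilon_z^2\ge15/16$. By (S9), $\|b\|\gtrsim B\sqrt m/L$.

As $|t-s|\le2$, C5 holds with constant $C_1(B/L)^{1-\alpha}m^{-\alpha/2}$ for a universal $C_1$. This is at most $C_\infty$ if we take

$$B=\min\big\{M,\ L(C_\infty m^{\alpha/2}/C_1)^{1/(1-\alpha)}\big\}.$$

Then

$$B\sqrt m=\min\big\{M\sqrt m,\ (C_\infty L^{1-\alpha}\sqrt m/C_1)^{1/(1-\alpha)}\big\}.$$

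Substituting $L\asymp\sqrt H$ and $\sqrt m\asymp\sqrt H\varepsilon$ proves (b).

**Part (c).** We now make the informative levels a fraction $O(1/H)$ of the interval's mass. Let $\phi=31/33$ and $J=\lfloor1/(64\iota)\rfloor$, and take $H$ large. On the levels $0,\dots,J$, set

$$h(0)=M/4,\qquad\Delta_j=M\{(1-\phi)\phi^j/4+32\iota\},\qquad b_z=-1/32.$$

Then $M/4\le h\le M$. At interior levels,

$$0\le a_z\le\frac{1-\phi}{1+\phi}+\frac1{32}=\frac1{16},$$

so $|\epsilon_z|\le3/16$, and (S9) gives $|g|\le M/4$.

Level $J$ moves to $J-1$, and $|g|\le M$ there. Level $0$ has successor $1$ for $u=1$ and itself for $u=-1$, with

$$(1+a_0)/2=\iota h(0)/\Delta_0\le17\iota.$$

This choice makes $g=0$ at level $0$. Hence (S7) holds and $E\subseteq\{J\}$.

Detailed balance gives $p(z)\le34\,\iota\,m\,\phi^{z-1}$ for $z\ge1$. Since $I=\{1,\dots,J-1\}$, it follows that $p_I\le C_2m/H$ for a universal $C_2$. Take

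$$k=\lfloor(\log N)/5\rfloor,\qquad m=\min\{1,\ kH/(8C_2n)\}.$$

Then $k\ge\max\{1,8np_I\}$ and $e^{5k}\le N$. Moreover, $n\nu_0(E)\lesssim k\phi^J$. This is at most $1/8$ when $\log N\le e^{c_2H}$, with $c_2$ small and $H$ large. Since $\|h\|_p\ge M\sqrt m/4$, Lemma S3 proves (c). ∎

### C.3 Proof of Theorem 5

For parameters $\chi,r,t$, put $\beta'=\beta/\{1-t(1-\beta)\}$ and

$$\psi=\beta'\gamma^{-r}\sum_{u=\pm1}\frac{1-u\chi\epsilon}2(1+u\epsilon)^r.$$

At $(\chi,r,t)=(1,2,0)$, we have $\psi=(1-\epsilon^2)/\bar\gamma^2$. This is below one precisely because $\epsilon>H^{-1/2}$. By continuity, fix $\chi\in(0,1)$, $r>2$ and $t\in(0,1-\epsilon]$ with $\psi<1$.

*The design.* Levels are finite words over $\{\pm1\}$, together with an absorbing level on which $h=0$. Let $B=(1-\chi)\gamma M/2$. Start from $h(\varnothing)=h_0\in(0,B)$. If $h(z)<B$, let $z^u$ append the letter $u$, and set

$$h(z^u)=h(z)(1+u\epsilon)/\gamma.$$

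If $h(z)\ge B$, both successors are the absorbing level. Take $a_z=0$ and $\chi_z=\chi$ everywhere, $\epsilon_\varnothing=0$, and $\epsilon_z=-\epsilon$ at all other levels. Then $E=\{h\ge B\}$ and $|g|\le h\le(1-\chi)M$.

Define

$$p=(1-\beta')\sum_{j\ge0}(\beta')^j\,\delta_\varnothing\mathsf K^j,\qquad\nu_0=(1-t)\delta_\varnothing+tp.$$

Multiplying $p=(1-\beta')\delta_\varnothing+\beta'p\mathsf K$ by $1-t(1-\beta)$ gives $p=(1-\beta)\nu_0+\beta p\mathsf K$. Away from the empty word, $\beta p\mathsf K=\{1-t(1-\beta)\}p\ge\epsilon p$. Thus (S7) holds.

*Hardness.* Let $(Z_j)$ follow $\mathsf K$ from the empty word. After the first step, $(\beta')^j\,\mathbb E\,h(Z_j)^r$ is multiplied by at most $\psi$ at each step. Therefore

$$\sum_zp(z)h(z)^r\le C_3h_0^r,\qquad C_3=1+\frac{(2/\gamma)^r}{1-\psi}.$$

Markov's inequality gives $\nu_0(E)\le p(E)\le C_3(h_0/B)^r$. Take $h_0=B(8C_3n)^{-1/r}$. Since $p(\varnothing)=1-\beta'$, Lemma S3 with $k=16n$ gives hardness at level $\sqrt{(1-\epsilon)(1-\beta')}\,h_0$. This is a constant multiple of $n^{-1/r}$.

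*The weight.* Set $\widehat w(z,i)=(1-\epsilon_z^2)p(z)/\nu_0(z)$, which is common to the family. Then $\widehat w/w=1-\epsilon_z\sigma_i$, so $\varepsilon_\infty\le\epsilon$. Both $w$ and $\widehat w$ are at most $\kappa=2/t$, which does not depend on $n$. ∎
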